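# Sharp bounds for interference and coaction between categorical and continuous variables under deep determinism

Claude

*Autonomous unpublished manuscript*

**Summary.** Berzuini and Dawid showed that excess risk in a dichotomized table implies that one causal factor interferes with another, provided both effects are monotonic and the response ignores variation within the upper class of the second factor. We replace this sufficient condition by a necessary and sufficient one, for tables of any size, and find in closed form the smallest prevalences of interference and of weak coaction compatible with a table. The insensitivity assumption gives way to a number $\theta\in(0,1]$ for each factor. For a categorical factor, $\theta$ may be taken to be the share of the highest level within the upper class, so that no insensitivity is assumed at all. In a $2\times2$ table, superadditivity is a valid test of weak coaction exactly when $\theta_A+\theta_B\ge1$. We also obtain sharp bounds for ungrouped continuous factors, which may be dependent, and sharp bounds on interference when either or both monotonicity assumptions are dropped.

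## 1 Introduction

Suppose a binary response $Y$ is determined by two causal factors $A$ and $B$, together with observed context variables $C$ and unobserved context variables $U$:

$$Y=f(A,B,C,U).$$

This is the *deep determinism* of Berzuini and Dawid [2]. In their terminology, $B$ *interferes* with $A$ if there is a context in which $A$ matters, and yet some value of $B$ rules out $Y=1$ whatever is done to $A$.

Dichotomize both factors, and let $R_{ij}$ be the risk in cell $(i,j)$ within a stratum of $C$. The main theorem of [2] (Theorem 6.1 in the arXiv version) states that the *excess risk* condition

$$R_{11}-R_{10}-R_{01}>0 \tag{1}$$

implies that $B$ interferes with $A$. It assumes four "core conditions", monotonicity of both effects, and *$\alpha$-insensitivity* of $A$. For a non-decreasing effect, the last assumption says that all values of $A$ above the cut point have the same effect in every context. This is hard to defend for a dose.

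We determine exactly what the risks imply, with or without that assumption. Write

$$D=R_{11}-R_{10}-R_{01}+R_{00}.$$

Suppose, for instance, that both factors are categorical and both effects non-decreasing, and let $\theta_A$ be the probability of the highest level of $A$ within its upper class. Then the probability of a context in which $B$ interferes with $A$ is at least

$$\Big(D-\frac{1-\theta_A}{\theta_A}\,(R_{10}-R_{00})\Big)_+ ,$$

where $t_+=\max(t,0)$. This bound is attained for every table.

Sections 2–4 set out the definitions and assumptions. Section 5 contains the main theorem, which treats tables of any size and both directions of interference jointly. Section 6 covers ungrouped factors, and Section 7 removes monotonicity. The remaining sections give examples, a comparison with earlier work, and a second look at one of the studies in [2].

## 2 Interference and coaction

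We work within one stratum $C=c$ and suppress $c$, so that a context is a value $u$ of $U$. The ranges $\mathcal A$ and $\mathcal B$ of the factors are Borel subsets of the real line. The first definition is that of [2].

**Definition 2.1 (Interference and coaction).** Factor $A$ is *irrelevant* in context $u$ if, for each $b$, $f(a,b,u)$ does not depend on $a$. Factor $B$ *interferes with $A$ in context $u$* if $A$ is not irrelevant there and some $\hat b$ satisfies $f(a,\hat b,u)=0$ for all $a$. We say that $B$ *interferes with* $A$ if it does so in some context. The same terms apply with the factors exchanged. The factors *weakly coact* if at least one interferes with the other, and *strongly coact* if both do.

**Definition 2.2 (Prevalences).** Let $\pi_B$ be the probability that $B$ interferes with $A$ in context $U$, and $\pi_A$ the probability that $A$ interferes with $B$ in context $U$. Let $\pi_W$ be the probability that at least one of these events occurs.

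Call a context $u$ *unblocked* if for every $b$ there is an $a$ with $f(a,b,u)=1$. We use two facts repeatedly.

* **(F1)** $B$ fails to interfere with $A$ in context $u$ if and only if $A$ is irrelevant in $u$ or $u$ is unblocked.
* **(F2)** If either factor is irrelevant in $u$, then neither interferes with the other in $u$.

The first restates the definition. For the second, let $A$ be irrelevant. Then $B$ does not interfere with $A$. Moreover, if $f(\hat a,\cdot,u)\equiv0$ for some $\hat a$, then $f(\cdot,\cdot,u)\equiv0$ and $B$ is irrelevant. So $A$ does not interfere with $B$.

We take $U$ to have values in a standard Borel space and $f$ to be Borel. Under the monotonicity or finiteness assumptions made below, the sets of contexts we use lie in the $\sigma$-field generated by the analytic sets. They are therefore measurable for the completed law of $U$.

## 3 Monotonicity and insensitivity

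The effect of $A$ is *non-decreasing* if $f(a,b,u)$ is non-decreasing in $a$ for all $(b,u)$, and similarly for $B$.

Partition $\mathcal A$ into consecutive intervals $\alpha_0<\dots<\alpha_m$, and $\mathcal B$ into consecutive intervals $\beta_0<\dots<\beta_n$. Here $m,n\ge1$ and every class has positive probability. Let $\mu_i$ be the law of $A$ given $A\in\alpha_i$, and $\nu_j$ the law of $B$ given $B\in\beta_j$.

**Definition 3.1 (Partial insensitivity).** Let the effect of $A$ be non-decreasing and let $0<\theta_A\le1$. We call $A$ *$\theta_A$-insensitive* if, for all $(b,u)$,

$$f(a,b,u)=1\ \text{ for some }a\quad\Longrightarrow\quad \mu_m\{a:f(a,b,u)=1\}\ge\theta_A .$$

We define $\theta_B$-insensitivity of $B$ in the same way, and put

$$\kappa_A=\frac{1-\theta_A}{\theta_A},\qquad \kappa_B=\frac{1-\theta_B}{\theta_B}.$$

**Example (Categorical factor).** If $A$ has a largest value $a_{\max}$ of positive probability, the property holds with $\theta_A=\mu_m\{a_{\max}\}$ by monotonicity alone.

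**Example (Saturating dose).** If raising $A$ beyond some $a^*\in\alpha_m$ never changes the response, it holds with $\theta_A=\mu_m\{a\ge a^*\}$.

**Example (Full insensitivity).** The $\alpha$-insensitivity of [2] requires that $f(a,b,u)=0$ for some $a\in\alpha_m$ entail $f(a',b,u)=0$ for all $a'\ge a$. A non-decreasing $f$ is then constant in $a$ on $\alpha_m$, so $\theta_A=1$.

Some positive $\theta_A$ is needed. If $A$ has a largest value of probability zero, setting $f=1$ at that value changes no grouped risk and makes every context unblocked.

We shall suppose that $\theta_A=\mu_m(\alpha^*)$ for an upper subinterval $\alpha^*$ of $\alpha_m$, with $\alpha^*=\alpha_m$ when $\theta_A=1$. This loses no generality. The sets $\{a\in\alpha_m:f(a,b,u)=1\}$ are upper subintervals, and the probabilities of upper subintervals are closed under decreasing limits. So $\theta_A$ can be rounded up to the nearest such probability without altering the assumption. Likewise $\theta_B=\nu_n(\beta^*)$.

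## 4 The core conditions

Let $\sigma$ indicate the regime, observational or interventional, that generates $(A,B)$. The core conditions of [2] are:

1. $Y=f(A,B,C,U)$, with the same $f$ in all regimes;
2. $Y\perp\!\!\!\perp\sigma\mid(A,B,C,U)$;
3. $U\perp\!\!\!\perp(A,B,\sigma)\mid C$;
4. $A\perp\!\!\!\perp B\mid(C,\sigma)$.

Under these conditions $A$, $B$ and $U$ are independent within the stratum. The observational risks $R_{ij}=\Pr(Y=1\mid A\in\alpha_i,B\in\beta_j)$ therefore satisfy

$$R_{ij}=\mathbb E\,r_{ij}(U),\qquad r_{ij}(u)=\iint f(a,b,u)\,\mu_i(da)\,\nu_j(db). \tag{2}$$

We regard the law of $(A,B)$ as given. A *model* is a function $f$ together with a law for $U$, and it *fits* the table $(R_{ij})$ if (2) holds. Drawing $U$ independently of $(A,B)$ turns any model into a system obeying the core conditions. Thus a conclusion follows from the table precisely when it holds in every fitting model that meets the assumptions in force. Minima of prevalences are always taken over these models.

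## 5 Testing coaction

Define the smallest risk increments between neighbouring classes,

$$g_j=\min_i\,(R_{ij}-R_{i,j-1}),\qquad h_i=\min_j\,(R_{ij}-R_{i-1,j}),$$

for $1\le j\le n$ and $1\le i\le m$. Put

$$P=\max_{0\le j<n}\Big\{R_{mn}-R_{mj}-\sum_{j<l<n}g_l-\kappa_A(R_{mj}-R_{m-1,j})\Big\},$$

$$Q=\max_{0\le i<m}\Big\{R_{mn}-R_{in}-\sum_{i<k<m}h_k-\kappa_B(R_{in}-R_{i,n-1})\Big\},$$

and, for $0\le w\le1$,

$$\Lambda(w)=wP+(1-w)Q-g_n\frac{(w+\theta_B-1)_+}{\theta_B}-h_m\frac{(\theta_A-w)_+}{\theta_A}.$$

Finally, let $\mathcal W=\{0,\ 1,\ \theta_A,\ 1-\theta_B\}$.

**Theorem 5.1.** *Assume the core conditions. Consider models in which both effects are non-decreasing, $A$ is $\theta_A$-insensitive and $B$ is $\theta_B$-insensitive. Let $(R_{ij})$ have entries in $[0,1]$ and be non-decreasing in each index.*

*(a) Every fitting model satisfies $w\pi_B+(1-w)\pi_A\ge\Lambda(w)$ for all $w\in[0,1]$.*

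*(b) Conversely, let $x,y\ge0$ satisfy $wx+(1-w)y\ge\Lambda(w)$ for all $w\in\mathcal W$. Then some fitting model has*

$$\pi_B\le x,\qquad \pi_A\le y,\qquad \pi_W\le\max(x,y).$$

*In this model $B$ interferes with $A$ in no context if $x=0$, and $A$ interferes with $B$ in no context if $y=0$.*

*(c) Consequently*

$$\min\pi_B=\Lambda(1)_+,\qquad \min\pi_A=\Lambda(0)_+,\qquad \min\pi_W=\max_{w\in\mathcal W}\Lambda(w)_+ .$$

The proof uses three lemmas. The first drives the lower bounds, and the other two build the models that attain them.

**Lemma 5.2 (Unblocked contexts).** *Let the effect of $A$ be non-decreasing and $A$ be $\theta_A$-insensitive. In an unblocked context, for every $j$,*

$$r_{mj}+\kappa_A(r_{mj}-r_{m-1,j})\ge1 .$$

**Proof.** Fix $b$, and let $t$ and $t'$ be the means of $f(\cdot,b,u)$ under $\mu_m$ and $\mu_{m-1}$. If $t'>0$, monotonicity gives $t=1$, so $t+\kappa_A(t-t')\ge1$. If $t'=0$, then $t+\kappa_A(t-t')=t/\theta_A\ge1$ by Definition 3.1. Now integrate over $b$ with respect to $\nu_j$. ∎

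**Lemma 5.3 (Splitting).** *For $0<\theta<1$ and $\lambda\ge0$, define the split of a number $z$, with weight $\theta$ at level $\lambda$, by*

$$z^\uparrow=\max(z,\lambda),\qquad z^\downarrow=\min\Big(z,\frac{z-\theta\lambda}{1-\theta}\Big).$$

*Both are non-decreasing in $z$, and*

$$z^\downarrow\le z\le z^\uparrow,\qquad \theta z^\uparrow+(1-\theta)z^\downarrow=z .$$

*Furthermore, $z^\downarrow\ge z_0$ whenever*

$$z_0\le z\quad\text{and}\quad\lambda\le z+\frac{1-\theta}{\theta}(z-z_0). \tag{3}$$

**Proof.** If $z\ge\lambda$, both numbers equal $z$. Otherwise they are $\lambda$ and $(z-\theta\lambda)/(1-\theta)$. The second inequality in (3) rearranges to $(z-\theta\lambda)/(1-\theta)\ge z_0$. ∎

We also allow $\theta=1$. In that case (3) gives $z^\uparrow=z\ge\lambda$, and $z^\downarrow$ is never used.

**Lemma 5.4 (Stacking).** *Let $T(a,b)$, $G(b)$ and $H(a)$ be non-negative Borel functions, non-decreasing in each argument, whose suprema $s,\bar G,\bar H$ sum to at most $1$. Let $U$ be uniform on $[0,1)$ and*

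$$f(a,b,u)=\mathbf 1\{u<T(a,b)\}+\mathbf 1\{0\le u-s<G(b)\}+\mathbf 1\{0\le u-s-\bar G<H(a)\}.$$

*Then both effects are non-decreasing and $\mathbb Ef(a,b,U)=T(a,b)+G(b)+H(a)$. Factor $B$ can interfere with $A$ only for $u\in[\inf_b\sup_aT,\ s)$, and $A$ can interfere with $B$ only for $u\in[\inf_a\sup_bT,\ s)$.*

**Proof.** The three terms are supported on disjoint ranges of $u$, which gives the first assertions. If $u\ge s$, one factor is irrelevant and (F2) applies. If $u<\inf_b\sup_aT$, the context is unblocked and (F1) applies. The other direction is symmetric. ∎

**Proof of Theorem 5.1.** Let $K=[0,g_n]\times[0,h_m]$ and

$$F(w;\gamma,\eta)=w(P-\gamma+\kappa_A\eta)+(1-w)(Q-\eta+\kappa_B\gamma).$$

The coefficients of $\gamma$ and $\eta$ in $F$ are $-(w+\theta_B-1)/\theta_B$ and $-(\theta_A-w)/\theta_A$. Hence

$$\Lambda(w)=\min_{(\gamma,\eta)\in K}F(w;\gamma,\eta). \tag{4}$$

*Part (a).* Given a fitting model, define

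$$\gamma(u)=(r_{mn}-r_{m,n-1})\,\mathbf 1\{A\text{ is irrelevant in }u\},$$

$$\eta(u)=(r_{mn}-r_{m-1,n})\,\mathbf 1\{B\text{ is irrelevant in }u\},$$

and let $\gamma$ and $\eta$ be their expectations. When $A$ is irrelevant, $r_{ij}$ does not depend on $i$. By monotonicity, therefore, $0\le\gamma(u)\le r_{in}-r_{i,n-1}$ for all $i$ and $u$, and so $0\le\gamma\le g_n$. Similarly $0\le\eta\le h_m$.

Choose $j<n$ attaining $P$, and for each $l$ choose $i_l$ attaining $g_l$. Set

$$\Phi(u)=r_{mn}-r_{mj}-\sum_{j<l<n}(r_{i_l,l}-r_{i_l,l-1})-\kappa_A(r_{mj}-r_{m-1,j})-\gamma(u)+\kappa_A\eta(u).$$

By (2), $\mathbb E\Phi(U)=P-\gamma+\kappa_A\eta$. We claim that

$$\Phi(u)\le\mathbf 1\{B\text{ interferes with }A\text{ in }u\}. \tag{5}$$

There are three cases.

* If $A$ is irrelevant, write $r_{il}=\phi_l$. Then $\eta(u)=0$, and
$$\Phi=(\phi_n-\phi_j)-(\phi_{n-1}-\phi_j)-(\phi_n-\phi_{n-1})=0 .$$
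* If $B$ is irrelevant, write $r_{il}=\psi_i$. Then $\gamma(u)=0$, and
$$\Phi=-\kappa_A(\psi_m-\psi_{m-1})+\kappa_A(\psi_m-\psi_{m-1})=0 .$$
* If neither is irrelevant, then $\gamma(u)=\eta(u)=0$, and monotonicity gives
$$\Phi\le1-\{r_{mj}+\kappa_A(r_{mj}-r_{m-1,j})\}\le1 .$$
If in addition $B$ does not interfere with $A$, then $u$ is unblocked by (F1), and $\Phi\le0$ by Lemma 5.2.

This proves (5). Taking expectations, and repeating the argument with the factors exchanged, we get

$$\pi_B\ge P-\gamma+\kappa_A\eta,\qquad \pi_A\ge Q-\eta+\kappa_B\gamma .$$

Since $(\gamma,\eta)\in K$, part (a) follows from (4).

*Part (b).* The function $\Lambda(w)-wx-(1-w)y$ is linear between consecutive points of $\mathcal W$, so it is non-positive on all of $[0,1]$. The function $F$ is affine in $w$ and affine in $(\gamma,\eta)$. By (4) and von Neumann's minimax theorem, there is a single $(\gamma,\eta)\in K$ with $F(w;\gamma,\eta)\le wx+(1-w)y$ for all $w$. Taking $w=1$ and $w=0$,

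$$x\ge P-\gamma+\kappa_A\eta,\qquad y\ge Q-\eta+\kappa_B\gamma. \tag{6}$$

We first remove from the table a part due to $B$ alone and a part due to $A$ alone. Let

$$G_j=g_1+\dots+g_j\quad(0\le j<n),\qquad G_n=G_{n-1}+\gamma,$$

$$H_i=h_1+\dots+h_i\quad(0\le i<m),\qquad H_m=H_{m-1}+\eta,$$

and put $S_{ij}=R_{ij}-G_j-H_i$ and $s=S_{mn}$. By the definitions of $g_j$ and $h_i$, the table $S$ is non-decreasing in each index. It is non-negative because $S_{00}=R_{00}$. Also $s+G_n+H_m=R_{mn}\le1$.

For $j<n$ we have

$$s-S_{mj}=R_{mn}-R_{mj}-\sum_{j<l<n}g_l-\gamma,\qquad S_{mj}-S_{m-1,j}=R_{mj}-R_{m-1,j}-\eta .$$

Put $\lambda_A=(s-x)_+$ and $\lambda_B=(s-y)_+$. These identities, their counterparts for $i<m$, and (6) give

$$\begin{aligned}\lambda_A&\le S_{mj}+\kappa_A(S_{mj}-S_{m-1,j})&&(j<n),\\ \lambda_B&\le S_{in}+\kappa_B(S_{in}-S_{i,n-1})&&(i<m).\end{aligned} \tag{7}$$

Now define $T(a,b)$ cell by cell.

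* On $\alpha_i\times\beta_j$ with $i<m$ and $j<n$, let $T=S_{ij}$.
* On $\alpha_m\times\beta_j$ with $j<n$, split $S_{mj}$ with weight $\theta_A$ at level $\lambda_A$. Let $T=S_{mj}^\uparrow$ for $a\in\alpha^*$, and $T=S_{mj}^\downarrow$ otherwise.
* On $\alpha_i\times\beta_n$ with $i<m$, split $S_{in}$ with weight $\theta_B$ at level $\lambda_B$. Let $T=S_{in}^\uparrow$ for $b\in\beta^*$, and $T=S_{in}^\downarrow$ otherwise.
* On $\alpha_m\times\beta_n$, let $T=s$.

By Lemma 5.3, $T$ has mean $S_{ij}$ under $\mu_i\otimes\nu_j$.

We check that $T$ is non-decreasing in $a$; the check for $b$ is symmetric. For $b\in\beta_j$ with $j<n$, Lemma 5.3 and (7) give

$$S_{0j}\le\dots\le S_{m-1,j}\le S_{mj}^\downarrow\le S_{mj}^\uparrow .$$

For $b\in\beta_n$, the values on $\alpha_0,\dots,\alpha_{m-1}$ are either all of the form $S_{in}^\uparrow$ or all of the form $S_{in}^\downarrow$. They are non-decreasing in $i$. Since $\lambda_B\le s$, they do not exceed the value $s$ taken on $\alpha_m$. In particular, $0\le T\le s$.

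Apply Lemma 5.4 to $T$, with $G=G_j$ on $\beta_j$ and $H=H_i$ on $\alpha_i$. The resulting model fits the table. Its response is non-decreasing, constant in $a$ on $\alpha^*$, and constant in $b$ on $\beta^*$, so both insensitivity assumptions hold.

Finally, $T\ge\lambda_A$ whenever $a\in\alpha^*$. Hence $B$ can interfere with $A$ only for $u\in[\lambda_A,s)$, an interval of length at most $x$ that is empty if $x=0$. Likewise $A$ can interfere with $B$ only for $u\in[\lambda_B,s)$. The two intervals are nested, so $\pi_W\le\max(x,y)$.

*Part (c).* The lower bounds follow from (a), since $\pi_W\ge w\pi_B+(1-w)\pi_A$. To attain the first, apply (b) with $x=\Lambda(1)_+$ and $y$ sufficiently large. The second is symmetric. For the third, take $x=y=\max_{w\in\mathcal W}\Lambda(w)_+$. ∎

**Remark 1.** The theorem gives complete tests:

* the table implies that $B$ interferes with $A$ if and only if $P>g_n$;
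* it implies strong coaction if and only if $P>g_n$ and $Q>h_m$;
* it implies weak coaction if and only if $\Lambda(w)>0$ for some $w\in\mathcal W$.

**Remark 2.** Multiplying all risks by a positive constant multiplies $\Lambda$ by that constant. The tests therefore need the risks only up to a common factor.

**Remark 3.** As in [2], the directions of monotonicity need not be known in advance. Interference is unaffected by reversing the order of a factor. The table reveals the direction of each effect unless it is constant in the corresponding index, in which case it is fitted by a model without coaction. Definition 3.1 then refers to the class at the high-risk end.

For dichotomized factors, put $\delta_A=R_{10}-R_{00}$ and $\delta_B=R_{01}-R_{00}$.

**Corollary 5.5.** *If $m=n=1$ in Theorem 5.1, then*

$$\min\pi_B=(D-\kappa_A\delta_A)_+,\qquad \min\pi_A=(D-\kappa_B\delta_B)_+,$$

$$\min\pi_W=\Big(D-(1-\theta_A-\theta_B)_+\min\Big\{\frac{\delta_A}{\theta_A},\frac{\delta_B}{\theta_B}\Big\}\Big)_+ .$$

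*Superadditivity, $D>0$, implies weak coaction for all tables if and only if $\theta_A+\theta_B\ge1$. The same is true of the excess risk condition (1).*

**Proof.** Here

$$P=D+\delta_B-\kappa_A\delta_A,\qquad Q=D+\delta_A-\kappa_B\delta_B,$$

$$g_1=\delta_B+\min(D,0),\qquad h_1=\delta_A+\min(D,0).$$

If $D<0$, then $F(w;g_1,h_1)=\{w\kappa_A+(1-w)\kappa_B\}D\le0$, and all three minima vanish by (4). If $D\ge0$, substitution gives

$$\Lambda(w)=D-\delta_A\frac{(w-\theta_A)_+}{\theta_A}-\delta_B\frac{(1-\theta_B-w)_+}{\theta_B}.$$

The values at $w=1$ and $w=0$ give the first two formulae. If $\theta_A+\theta_B\ge1$, the maximum is $\Lambda(\theta_A)=D$. Otherwise $\Lambda$ is non-decreasing on $[0,\theta_A]$, linear on $[\theta_A,1-\theta_B]$ and non-increasing thereafter, which gives the third formula.

Condition (1) implies $D>0$, so both tests are valid when $\theta_A+\theta_B\ge1$. For the converse, take a single context with

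$$f=\mathbf 1\{a\in\alpha^*,\ \text{ or }\ b\in\beta^*,\ \text{ or }\ (a,b)\in\alpha_1\times\beta_1\}. \tag{8}$$

Neither factor interferes with the other, and $(R_{00},R_{10},R_{01},R_{11})=(0,\theta_A,\theta_B,1)$. Both $D$ and the left side of (1) equal $1-\theta_A-\theta_B$. ∎

The theorem of [2] follows from the case $\theta_A=1$. Condition (1) forces both monotonic effects to be non-decreasing, and then $\pi_B\ge D>0$.

## 6 Ungrouped factors

When the factors are not grouped, neither insensitivity nor core condition 4 is needed. Under core conditions 1–3,

$$R(a,b)=\mathbb Ef(a,b,U)$$

is the risk under the intervention $(a,b)$, and is a version of the observational risk. The observational distribution determines it everywhere if, for example, the factors are discrete and all cells have positive probability, or $R$ is continuous and $(A,B)$ has full support. In this section a model fits if it reproduces $R$ everywhere.

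Let $\bar R(b)=\sup_aR(a,b)$ and

$$L_B=\sup\Big\{\bar R(b_k)-\bar R(b_0)-\sum_{l=1}^k\big[R(a_l,b_l)-R(a_l,b_{l-1})\big]\Big\},$$

where the supremum is over $k\ge0$, $b_0<\dots<b_k$ in $\mathcal B$, and arbitrary $a_1,\dots,a_k\in\mathcal A$. Define $L_A$ by exchanging the factors.

**Theorem 6.1.** *Assume core conditions 1–3, and let both effects be non-decreasing. Then*

$$\min\pi_B=L_B,\qquad\min\pi_A=L_A,\qquad\min\pi_W=\max(L_A,L_B),$$

*and one model attains all three minima. The risks imply that $B$ interferes with $A$ if and only if*

$$\bar R(b')-\bar R(b)>R(a,b')-R(a,b)\quad\text{for some }a\text{ and some }b<b'. \tag{9}$$

**Proof.** Let $\bar f(b,u)=\max_af(a,b,u)$. Monotone convergence along a non-decreasing cofinal sequence in $\mathcal A$ gives $\mathbb E\bar f(b,U)=\bar R(b)$. Consider

$$\bar f(b_k,u)-\bar f(b_0,u)-\sum_{l=1}^k\big[f(a_l,b_l,u)-f(a_l,b_{l-1},u)\big].$$

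This is at most $1$. It vanishes if $A$ is irrelevant, and is at most $0$ if $u$ is unblocked. Taking expectations and using (F1), we get $\pi_B\ge L_B$. Similarly $\pi_A\ge L_A$, and hence $\pi_W\ge\max(L_A,L_B)$.

For attainment, put $d(b,b)=0$ and, for $b<b'$,

$$d(b,b')=\inf\sum_{l=1}^k\big[R(a_l,b_l)-R(a_l,b_{l-1})\big],$$

the infimum being over all chains $b=b_0<\dots<b_k=b'$ and all $a_l$. Then

$$0\le d(b,b')\le R(a,b')-R(a,b)\quad\text{for every }a. \tag{10}$$

Chains can be concatenated. A point can also be inserted into a chain without changing the sum, by using the same $a_l$ on both new steps. Hence $d(b,b'')=d(b,b')+d(b',b'')$ for $b\le b'\le b''$. It follows that $d(b,b')=G(b')-G(b)$ for a bounded non-decreasing $G$, which we normalize by $\inf G=0$. Construct $H(a)$ in the same way.

By (10) and its counterpart for $H$, the function $T=R-G-H$ is non-decreasing in each argument. It is non-negative, because $T(a,b)\ge T(a',b')\ge-G(b')-H(a')$ for all $a'\le a$ and $b'\le b$. By monotonicity, the suprema $s,\bar G,\bar H$ of $T,G,H$ sum to $\sup R\le1$. Lemma 5.4 therefore supplies a fitting model.

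Since $\sup_aT(a,b)=\bar R(b)-G(b)-\bar H$ is non-decreasing in $b$,

$$s-\inf_b\sup_aT=\sup_{b\le b'}\big\{\bar R(b')-\bar R(b)-d(b,b')\big\}=L_B. \tag{11}$$

So $B$ can interfere with $A$ only for $u\in[s-L_B,s)$. Likewise $A$ can interfere with $B$ only for $u\in[s-L_A,s)$. This gives all three minima.

Finally, writing $\bar R(b_k)-\bar R(b_0)$ as a telescoping sum shows that $L_B>0$ if and only if (9) holds. ∎

**Remark 4.** If $R$ is continuously differentiable on $\mathcal A\times\mathcal B=[0,1]^2$, then

$$L_B=\int_0^1\Big\{\partial_bR(1,b)-\min_a\partial_bR(a,b)\Big\}\,db. \tag{12}$$

Indeed, every sum defining $d(0,1)$ is at least $\int_0^1\min_a\partial_bR\,db$, and fine chains approach this value by uniform continuity. The supremum in (11) is attained at $(b,b')=(0,1)$.

## 7 Testing interference without monotonicity

We return to grouped factors. Let

$$\Delta=\max_j\big(\max_iR_{ij}-\min_iR_{ij}\big).$$

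When $\mathcal A$ is finite and all its values have positive probability, let $a_i$ be a least probable value in $\alpha_i$, and put $p_i=\mu_i\{a_i\}$. If $A$ is ungrouped, every $p_i$ equals $1$.

**Theorem 7.1.** *Assume the core conditions. In (b) and (c), let $\mathcal A$ be finite as just described.*

*(a) If the effect of $A$ is non-decreasing, $A$ is $\theta_A$-insensitive, and nothing is assumed about the effect of $B$, then*

$$\min\pi_B=\big(\Delta-\min_jN_j\big)_+,\qquad N_j=R_{mj}+\kappa_A(R_{mj}-R_{m-1,j}).$$

*(b) If nothing is assumed about either effect, the same formula holds with $N_j=\sum_iR_{ij}/p_i$.*

*(c) If only the effect of $B$ is assumed non-decreasing, then, with $N_0$ as in (b),*

$$\min\pi_B=\Big(\max_iR_{in}-\sum_{j=1}^ng_j-N_0\Big)_+ .$$

**Proof.** *Lower bounds.* Let $n_j(u)$ be $N_j$ with $r(u)$ in place of $R$. It is non-negative in every context, and at least $1$ in an unblocked context. In (a) the latter is Lemma 5.2. In (b) and (c) it holds because, in an unblocked context, $\sum_ip_i^{-1}\int f(a,b,u)\,\mu_i(da)\ge1$ for every $b$.

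For (a) and (b), consider $r_{ij}-r_{i'j}-n_{j'}$. For (c), consider

$$r_{in}-\sum_{l=1}^n(r_{i_l,l}-r_{i_l,l-1})-n_0 .$$

Each expression is at most $1$, and is at most $0$ in an unblocked context. If $A$ is irrelevant, they equal $-n_{j'}$ and $r_{00}-n_0$ respectively, and both are at most $0$. By (F1), their expectations are at most $\pi_B$. Maximizing over the indices gives the stated bounds.

*Attainment in (a) and (b).* Put $\lambda=\min(1,\min_jN_j)$ and $t=\max(\lambda,\Delta)$. Since $\Delta\le1$, the claimed minimum is $t-\lambda$.

By a *profile* we mean a function $\mathcal A\to\{0,1\}$, required in (a) to be non-decreasing and constant on $\alpha^*$. Fix $j$. We seek a random profile, taking finitely many values, whose expected mean on each $\alpha_i$ is $R_{ij}$, and such that

$$\Pr(\text{not identically zero})\ge\lambda,\qquad \Pr(\text{not constant})\le t. \tag{13}$$

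Let $\xi$ be uniform on $[0,1)$. The profile equal to $\mathbf 1\{\xi<R_{ij}\}$ on $\alpha_i$ has the right means and satisfies the second inequality in (13). A second random profile, with the right means and satisfying the first inequality, is obtained as follows.

* In (a), split $R_{mj}$ with weight $\theta_A$ at level $\lambda$. Condition (3) holds with $z_0=R_{m-1,j}$. In the first profile, replace $R_{mj}$ by $R_{mj}^\uparrow$ on $\alpha^*$ and by $R_{mj}^\downarrow$ on the rest of $\alpha_m$.
* In (b), split each $R_{ij}$ with weight $p_i$ at level $\min(1,R_{ij}/p_i)$. Condition (3) holds with $z_0=0$. Let $T(a_i)=R_{ij}^\uparrow$, and $T(a)=R_{ij}^\downarrow$ elsewhere in $\alpha_i$. Then $0\le T\le1$ and $\sum_aT(a)\ge\lambda$. Lay arcs of lengths $T(a)$ end to end around the circle $[0,1)$, and let the profile be $1$ at $a$ when $\xi$ lies in the arc of $a$.

If the first random profile already satisfies (13), use it. Otherwise some mixture of the two is non-zero with probability exactly $\lambda$. That mixture satisfies (13), because a non-constant profile is non-zero and $\lambda\le t$.

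Assign to the possible profiles consecutive half-open subintervals of $[0,1)$, with lengths equal to their probabilities. Place the non-constant profiles first, then the profile $1$, then the profile $0$. For $b\in\beta_j$, let $f(\cdot,b,u)$ be the profile assigned to $u$. Doing this for every $j$, with $U$ uniform, gives a fitting model that meets the assumptions. By (13), every $u<\lambda$ is unblocked, and $A$ is irrelevant in every $u\ge t$. Hence $\pi_B\le t-\lambda$.

*Attainment in (c).* Let

$$G_j=g_1+\dots+g_j\quad(0\le j\le n),\qquad S_{ij}=R_{ij}-G_j,\qquad s=\max_iS_{in}.$$

Then $S_{ij}$ is non-decreasing in $j$, $S_{i0}=R_{i0}$, and $s+G_n\le1$.

Split $S_{ij}$ with weight $p_i$ at level $\min(s,R_{i0}/p_i)$. Condition (3) holds with $z_0=0$. Put $T(a_i,j)=S_{ij}^\uparrow$, and $T(a,j)=S_{ij}^\downarrow$ elsewhere in $\alpha_i$. Then $T(a,j)$ lies in $[0,s]$ and is non-decreasing in $j$, and $\sum_aT(a,0)\ge\min(s,N_0)$.

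Regard $[0,s)$ as a circle, and lay half-open arcs of lengths $T(a,0)$ end to end around it. For $b\in\beta_j$, extend the arc of $a$ to length $T(a,j)$, keeping its starting point. Let $f(a,b,u)$ be the indicator of this arc when $u<s$, and $\mathbf 1\{u-s<G_j\}$ when $u\ge s$.

With $U$ uniform on $[0,1)$, this model fits and is non-decreasing in $b$. Contexts in the initial arcs are unblocked, and $A$ is irrelevant when $u\ge s$. Hence $\pi_B\le s-\min(s,N_0)=(s-N_0)_+$, as required. ∎

**Remark 5.** With $m=n=\theta_A=1$, part (a) gives $\pi_B\ge R_{11}-R_{01}-R_{10}$. So the conclusion of [2] that $B$ interferes with $A$ does not require the effect of $B$ to be monotonic.

## 8 Examples

Both effects are assumed non-decreasing in these examples.

**Example (Coaction of undetermined direction).** Let $A$ and $B$ be independent and uniform on $\{0,1,2\}$, each recorded only as zero or non-zero. Then $\theta_A=\theta_B=\tfrac12$ without further assumptions. Suppose

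$$R_{00}=0.1,\qquad R_{10}=R_{01}=0.3,\qquad R_{11}=0.6 .$$

Condition (1) fails. Corollary 5.5 gives $\min\pi_A=\min\pi_B=0$, but $\min\pi_W=0.1$. The table proves that the factors weakly coact, although it proves neither direction of interference.

**Example (Evidence from several levels).** Let $A$ be binary and let $B$ have four ungrouped levels. Suppose the rows of risks are $(0.1,0.1,0.3,0.3)$ and $(0.1,0.3,0.3,0.5)$. No $2\times2$ table obtained by selecting or pooling columns has $D>0.2$. However, $g_1=g_2=g_3=0$, and Theorem 5.1 gives $\min\pi_B=0.4$.

**Example (Continuous factors).** On $[0,1]^2$, let

$$R(a,b)=\tfrac12\{a+b+ab(1-b)\}.$$

If the factors are independent and uniform, dichotomizing at the medians gives $D=0$. Formula (12) and its counterpart give

$$L_B=\tfrac12\int_0^{1/2}(1-2b)\,db=\tfrac18,\qquad L_A=0 .$$

Thus $\pi_B\ge\frac18$, while $A$ need not interfere with $B$ in any context.

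## 9 Relations with previous work

The definitions of interference and coaction, the core conditions and the representation (2) are due to Berzuini and Dawid [2]. Their theorem is a sufficient condition for the existence of one context with interference. It concerns a $2\times2$ table, with two monotonic effects and full insensitivity.

For binary factors, superadditivity and excess risk are established criteria for interaction in the sufficient cause model of Rothman [7]; see VanderWeele and Robins [14]. For such factors Theorem 7.1(b) gives $\pi_B\ge R_{11}-R_{10}-R_{01}-R_{00}$, which is VanderWeele's contrast for epistasis [11]. We claim nothing new in these cases. VanderWeele [10] gives conditions for factors with three levels, VanderWeele and Richardson [13] treat any number of binary factors, and Ramsahai [6] relates such conditions to convex polytopes.

Dichotomized continuous factors are studied by VanderWeele, Chen and Ahsan [12] and, in a stochastic framework, by Berzuini and Dawid [3]. The latter use superadditivity without insensitivity, but reach a different conclusion. Under determinism, their conclusion is that $f$ acts as a conjunction on *some* two values of $A$ and two values of $B$. Interference is stronger, since one value of $B$ must block *every* value of $A$. When $\theta_A,\theta_B<1$, the response (8) contains such a conjunction and shows no interference. The terms involving $\theta_A$ and $\theta_B$ in Corollary 5.5 are the exact additional evidence that the stronger conclusion requires.

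Bounds on the prevalence of causal or sufficient cause interaction have been derived by Sjölander, Lee, Källberg and Pawitan [8, 9], including for categorical factors, and by Lee [4]. Their targets differ from the directed notion of Definition 2.1 once a factor has more than two levels. To our knowledge, sharp bounds for that notion, the correction for grouping, and the threshold $\theta_A+\theta_B=1$ have not been given before.

Our proofs use standard tools. Optimizing over distributions of response functions follows Balke and Pearl [1]. Thresholding a common uniform variable, and laying events end to end, are the classical ways of attaining Fréchet bounds. The removal of $G$ and $H$ adapts the removal of a common component in maximal coupling [5].

## 10 Illustrative study: rs4620585 and smoking

Berzuini and Dawid [2] report a linear-odds regression of early myocardial infarction on rare homozygosity at rs4620585 ($A$) and on a dichotomized daily cigarette count ($B$). We adopt their core conditions and rare-disease approximation, and take both effects to be non-decreasing. Up to a common positive factor, their estimates are

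$$R_{00}=0.25,\qquad \delta_A=0.07,\qquad \delta_B=1.46,\qquad D=0.90 .$$

The calculations below use these point estimates and ignore sampling error.

The upper class of $A$ is a single genotype, so $\theta_A=1$. Hence smoking interferes with genotype. The sharp lower bound on $\pi_B$ is $D=3.6\,R_{00}$, whereas the excess risk is $2.6\,R_{00}$.

The reverse statement is that, in some context, a favourable genotype protects against every level of smoking although smoking would otherwise matter. To obtain it from the theorem of [2], one must assume that all smokers' doses are equivalent. By Corollary 5.5, it follows from the table if and only if $0.90>1.46\,\kappa_B$, that is,

$$\theta_B>\frac{1.46}{2.36}\approx0.62 .$$

It therefore suffices that, whenever some dose would produce infarction, the doses taken by the heaviest 62% of smokers would do so. At or below the threshold, the same table arises from a model in which genotype interferes with smoking in no context.

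## 11 Discussion

Under two monotonic effects, Theorems 5.1 and 6.1 settle which risks imply interference, weak coaction or strong coaction. Theorem 7.1 determines the least prevalence of interference under the other three combinations of monotonicity assumptions. Since the bounds are attained, they can be raised only by further data or further assumptions. Berzuini and Dawid stress that the context should be a real variable. Our lower bounds apply to any such context, and the uniform variable in our constructions serves only to show what the stated assumptions cannot exclude.

The results concern population risks, and applications will need an allowance for sampling error. For grouped factors we have retained core condition 4. We have not determined the least prevalence of weak coaction without monotonicity, or the least probability that both directions of interference occur in the same context.
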